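\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\F{\mathbb F}
\def\calA{\mathcal A}
\def\calL{\mathcal L}
\def\calR{\mathcal R}
\def\calT{\mathcal T}
\newcommand{\cone}{\overline{\operatorname{cone}}\,}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Boundary controllability under positivity constraints]
{Boundary approximate controllability under positivity constraints:
a corrected criterion with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits El Gantouh's frequency domain criterion for approximate
positive controllability of positive, $L^p$-well-posed, regular boundary systems
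with admissible feedback, $1\le p<\infty$. The criterion is false as stated: no
such system on a nonzero Banach lattice satisfies its condition, although some
are controllable. Under the same hypotheses we prove a necessary and sufficient
condition in terms of finite differences of the input-to-state transfer
function. The equivalence follows from one identity for exponential inputs and
from Bernstein's polynomial approximation, with no Laplace inversion. The
argument also corrects the companion criterion, in which only the control is
constrained. Transport and heat equations illustrate the results.
\end{abstract}

\maketitle

\section{Introduction}

We study the states that can be approached, by means of positive inputs, in the
boundary control system
\begin{equation}\label{sys}
\begin{cases}
\dot z(t)=A_mz(t), & t>0,\\
z(0)=x,\\
(G-\Gamma)z(t)=Ku(t), & t>0.
\end{cases}
\end{equation}
Here $X,\partial X,U$ are real Banach spaces and $A_m$ is a closed, densely
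defined operator in $X$. The traces $G,\Gamma:D(A_m)\to\partial X$ are bounded
for the graph norm, and $K\in\calL(U,\partial X)$. Controls are $L^p$ functions,
with $1\le p<\infty$ throughout. A control is positive if its values lie in a
given closed convex cone $U_+\subset U$. Suppose that \eqref{sys} is well-posed,
and let $\calR$ be the set of states reached from the origin in finite time by
positive controls. Two properties are of interest:
\begin{itemize}
\item[1.] The system is \emph{approximately controllable with respect to
positive controls} when $\overline\calR=X$.
\item[2.] If $X$ is a Banach lattice and the system preserves positivity, it is
\emph{approximately positive controllable} when $\overline\calR=X_+$.
\end{itemize}

El Gantouh \cite{ElG} proposed frequency domain tests for both properties. (We
refer to the arXiv text and have not consulted the later journal version.) Let
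$A$ be the restriction of $A_m$ to $\ker G$, and let $D_\mu$ be the Dirichlet
operator of $G$. The main result, \cite[Theorem 2.2]{ElG}, asserts under
hypotheses recalled in Section~\ref{S2} that the second property is equivalent
to the existence of $\omega>s(A)$ with $r(\Gamma D_\omega)<1$ and
\begin{equation}\label{old}
\bigcap_{n\in\N}\big(D_\mu(\Gamma D_\mu)^nKU_+\big)^\circ=X_+^\circ,
\qquad\mu\ge\omega .
\end{equation}
One may read \eqref{old} for each $\mu$ separately or, as
\cite[Remark 2.1]{ElG} suggests, intersect over $\mu\ge\omega$ as well.
\emph{The theorem is false in both readings, so it cannot be proved as printed.}
For instance, transport on $(0,1)$ with inflow control and $\Gamma=0$ reaches
every positive state. Yet the vectors in \eqref{old} are positive multiples of
$e^{-\mu x}$, and their positive combinations become nonincreasing after
multiplication by $e^{\omega x}$. Our purpose is to give a short proof of a
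corrected theorem, with no added hypothesis.

Correct tests of another form are known. Without constraints, the closure of the
reachable space is the closed span of the ranges of the input-to-state transfer
function; see Engel et al.\ \cite{EKKNS}. For positive systems, Boulite,
Bouslous, El Azzouzi and Maniar \cite{BBEM} obtained a test involving all powers
of the resolvent, under a lower bound on the trace operator. Engel and Kramar
Fijav\v z \cite[Proposition 4.4, Corollary 4.5]{EK} removed that bound. Their
result applies to \eqref{sys} with the trace $G-\Gamma$ and is the closest to
ours. Its proof describes $\overline\calR$ three times in succession: by
responses to step-like inputs, then by semigroup orbits (using Riemann sums and
a resolvent regularization), and finally by resolvent powers (using the
Post--Widder inversion formula).

Under the hypotheses of \cite{ElG}, we prove the following.
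\begin{itemize}
\item[(i)] The cone $\overline\calR$ is generated by the finite differences of
$\mu\mapsto D_\mu(I-\Gamma D_\mu)^{-1}K$ along one arithmetic progression. This
characterizes the first property (Theorem~\ref{T1}).
\item[(ii)] For positive systems the same differences characterize the second
property, starting from any $\omega>s(A)$ with $r(\Gamma D_\omega)<1$
(Theorem~\ref{T2}).
\item[(iii)] For positive systems with $X\ne\{0\}$, condition \eqref{old} never
holds (Theorem~\ref{T3}). Thus the ``if'' part of \cite[Theorem 2.2]{ElG} is
vacuously true there, and the ``only if'' part fails for every controllable
system.
\end{itemize}

The idea is to let the control act on the time interval $(-\infty,0]$ and to use
$\xi=e^t\in(0,1]$ as the variable. The final state is then a bounded linear
function of an element of $C([0,1];U)$. Monomials are sent to values of the
transfer function, so Bernstein's polynomials $\xi^k(1-\xi)^n$ are sent to its
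differences. Since these polynomials generate the positive functions, their
images generate $\overline\calR$. This single passage replaces the three
descriptions above. The device is that of the Hausdorff moment problem
\cite{Ber,Hau}. The identity for exponential inputs is also known: see
\cite[Proposition 3.1]{EK}, where it is combined with the Stone--Weierstrass
theorem to study admissibility.

Section~\ref{S2} contains the statements, and Section~\ref{S3} recalls what a
solution of \eqref{sys} is. The proofs are in Section~\ref{S4}.
Section~\ref{S5} treats transport and heat equations and gives the explicit
counterexamples. Bernstein's theorem is proved in the Appendix.

\section{Main results}\label{S2}

We write $\N=\{0,1,2,\dots\}$ and $R(\mu,A)=(\mu-A)^{-1}$. The symbols
$\rho$, $r$, $s$ and $\omega_0$ stand for resolvent set, spectral radius,
spectral bound and growth bound. A prime denotes a dual space or an adjoint. For
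$M\subset X$, let $\cone M$ be the smallest closed convex cone containing $M$,
and put
\[
M^\circ=\{\varphi\in X':\langle x,\varphi\rangle\le0\text{ for all }x\in M\}.
\]
Clearly $M^\circ=(\cone M)^\circ$. By the Hahn--Banach theorem, two closed
convex cones coincide if and only if their polars do.

The first two hypotheses of \cite{ElG} are:
\begin{itemize}
\item[\bf(H1)] $A:=A_m|_{\ker G}$ generates a $C_0$-semigroup $T$ on $X$.
\item[\bf(H2)] $G$ maps $D(A_m)$ onto $\partial X$.
\end{itemize}
For real $\mu\in\rho(A)$, the trace $G$ is then an isomorphism from the closed
subspace $\ker(\mu-A_m)$ of $X$ onto $\partial X$ \cite[Lemma 1.2]{Gr}. Its
inverse is $D_\mu$. Applying $\mu-A$ to $D_\mu v-D_\lambda v\in D(A)$ gives
\begin{equation}\label{dir}
D_\mu-D_\lambda=(\lambda-\mu)R(\mu,A)D_\lambda,\qquad
\lambda,\mu\in\rho(A)\cap\R .
\end{equation}
The remaining hypotheses concern the open-loop system
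\begin{equation}\label{open}
\dot z=A_mz,\qquad Gz=v,\qquad y=\Gamma z,
\end{equation}
which is represented in \cite{ElG} by the triple $(A,B,\Gamma|_{D(A)})$. Their
meaning is spelled out in Section~\ref{S3}.
\begin{itemize}
\item[\bf(H3)] System \eqref{open} is $L^p$-well-posed and regular with
feedthrough zero, and the identity of $\partial X$ is an admissible feedback.
\item[\bf(H3$'$)] The spaces are Banach lattices with their usual cones, (H3)
holds, system \eqref{open} is positive, and the identity is a positive
admissible feedback.
\end{itemize}
Under (H1)--(H3), the operator $\calA:=A_m|_{\ker(G-\Gamma)}$ generates a
$C_0$-semigroup $\calT$, and $1\in\rho(\Gamma D_\mu)$ for all large $\mu$.
Wherever the inverses exist, define
\begin{equation}\label{F}
F(\mu):=D_\mu(I-\Gamma D_\mu)^{-1}K,\qquad
F_n(\mu):=\sum_{j=0}^n(-1)^j\binom nj F(\mu+j).
\end{equation}

We begin with the case in which only the control is constrained.

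\begin{theorem}\label{T1}
Assume {\rm(H1)--(H3)}. Let $\omega>\max\{\omega_0(A),\omega_0(\calA)\}$ be so
large that $1\in\rho(\Gamma D_\mu)$ for all $\mu\ge\omega$. Then
\begin{equation}\label{cone}
\overline\calR=\cone\bigcup_{k,n\in\N}F_n(\omega+k)U_+ .
\end{equation}
In particular, \eqref{sys} is approximately controllable with respect to
positive controls if and only if
\begin{equation}\label{test1}
\bigcap_{k,n\in\N}\big(F_n(\omega+k)U_+\big)^\circ=\{0\}.
\end{equation}
\end{theorem}

Next comes the corrected form of \cite[Theorem 2.2]{ElG}. The hypotheses and the
range of $\omega$ are unchanged.

\begin{theorem}\label{T2}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(H3$'$)} and $K\ge0$. There exists
$\omega>s(A)$ with $r(\Gamma D_\omega)<1$. For every such $\omega$, the function
$F$ is defined on $[\omega,\infty)$, formula \eqref{cone} holds, and \eqref{sys}
is approximately positive controllable if and only if
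\begin{equation}\label{test2}
\bigcap_{k,n\in\N}\big(F_n(\omega+k)U_+\big)^\circ=X_+^\circ .
\end{equation}
\end{theorem}

The last theorem settles the status of the original condition. It is not used in
the proofs of the first two.

\begin{theorem}\label{T3}
Assume {\rm(H1)}, {\rm(H2)}, {\rm(H3$'$)}, $K\ge0$ and $X\neq\{0\}$. For every
$\omega>s(A)$ there is $\theta\in X'\setminus X_+^\circ$ such that
\[
\langle D_\mu v,\theta\rangle\le0\qquad
\text{for all }\mu\ge\omega,\ v\in\partial X_+ .
\]
Consequently \eqref{old} fails, even if the intersection is also taken over
$\mu\ge\omega$.
\end{theorem}

\begin{remark}
Two steps of the proof in \cite{ElG} are invalid. First, the sign of a function
is inferred from the sign of its Laplace transform; the differences in
\eqref{F} supply the missing information. Second, the polar of the sum of the
Neumann series is identified with the intersection of the polars of its terms.
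Example~\ref{E3} shows that the series must be kept whole, even after
differences are introduced.
\end{remark}

\section{Well-posedness}\label{S3}

This section recalls the standard facts needed to define $\calR$. A classical
solution is a function in $C^1([0,\tau];X)\cap C([0,\tau];D(A_m))$ that
satisfies the equations pointwise.

Well-posedness of \eqref{open} provides, for each $\tau>0$, bounded operators
$\Phi^A_\tau,\Psi_\tau,\F_\tau$ between $X$ and $L^p(0,\tau;\partial X)$ such
that classical solutions satisfy
\begin{equation}\label{maps}
z(\tau)=T(\tau)z(0)+\Phi^A_\tau v,\qquad y=\Psi_\tau z(0)+\F_\tau v .
\end{equation}
The transfer function is $\Gamma D_\mu$. Regularity with feedthrough zero means
that $\Gamma D_\mu\to0$ strongly as $\mu\to+\infty$. Admissibility of the
feedback means that each $I-\F_\tau$ is invertible. Under (H3$'$), in addition,
the operators $T(t)$, $\Gamma|_{D(A)}$, $\Phi^A_\tau$, $\Psi_\tau$, $\F_\tau$
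are positive, $D_\mu\ge0$ for large $\mu$, and $r(\F_\tau)<1$.

System \eqref{sys} is \eqref{open} with $v=y+Ku$. Its solution is therefore
defined by
\begin{equation}\label{loop}
v=(I-\F_\tau)^{-1}(\Psi_\tau x+Ku),\qquad
z(\tau)=T(\tau)x+\Phi^A_\tau v=:\calT(\tau)x+\Phi_\tau u .
\end{equation}
By \eqref{maps}, every classical solution of \eqref{sys} obeys \eqref{loop} with
$v=Gz$. The map $\Phi_\tau:L^p(0,\tau;U)\to X$ is bounded, and
\[
\calR=\bigcup_{\tau>0}\Phi_\tau L^p(0,\tau;U_+).
\]
If (H3$'$) holds and $K\ge0$, the Neumann series for $(I-\F_\tau)^{-1}$ shows
that this operator, $\calT(\tau)$ and $\Phi_\tau$ are positive.

We use the feedback theorem for well-posed systems (\cite{We} and
\cite[Section 7.1]{Sta}; see \cite{HMR} for the identification of the generator)
in the following form. Under (H1)--(H3), $\calT$ is a $C_0$-semigroup with
generator $\calA$, the operator $I-\Gamma D_\mu$ is invertible for all large
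$\mu$, and
\begin{equation}\label{concat}
\Phi_{\sigma+\tau}u=\calT(\tau)\Phi_\sigma u+\Phi_\tau\big(u(\sigma+\cdot)\big),
\qquad\sigma,\tau>0 .
\end{equation}

\begin{lemma}\label{L}
Assume {\rm(H1)--(H3)}. If $\mu\in\rho(A)$ is real and
$1\in\rho(\Gamma D_\mu)$, then
\begin{equation}\label{exp}
F(\mu)u=e^{-\mu\tau}\calT(\tau)F(\mu)u+\Phi_\tau\big(e^{\mu(\cdot-\tau)}u\big),
\qquad u\in U,\ \tau>0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $A_mF(\mu)u=\mu F(\mu)u$ and $(G-\Gamma)F(\mu)u=Ku$. Hence
$e^{\mu(t-\tau)}F(\mu)u$ is a classical solution of \eqref{sys} with control
$e^{\mu(t-\tau)}u$. Now apply \eqref{loop}.
\end{proof}

\section{Proof of the main results}\label{S4}

For $f\in C([0,1];U)$ and an integer $m\ge1$, set
\begin{equation}\label{Lam}
\Lambda_mf:=\Phi_mu_m,\qquad
u_m(t):=e^{\omega(t-m)}f(e^{t-m}),\quad0\le t\le m .
\end{equation}
The variable of $f$ is denoted by $\xi$. Put $P:=C([0,1];U_+)$, and note that
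$\Lambda_mP\subset\calR$.

\subsection{Proof of Theorem \ref{T1}}
Since $u_{m+1}(1+\cdot)=u_m$, formula \eqref{concat} gives
\[
\|\Lambda_{m+1}f-\Lambda_mf\|=\|\calT(m)\Phi_1u_{m+1}\|
\le e^{|\omega|}\|\Phi_1\|\,e^{-\omega m}\|\calT(m)\|\,\|f\|_\infty .
\]
These bounds are summable because $\omega>\omega_0(\calA)$. So $\Lambda_m$
converges to a bounded operator $\Lambda:C([0,1];U)\to X$, and
$\Lambda P\subset\overline\calR$.

Conversely, let $u\in C([0,\tau];U_+)$ with $u(0)=0$. Define $f\in P$ by
$f(\xi)=\xi^{-\omega}u(\tau+\log\xi)$ for $\xi\ge e^{-\tau}$, and $f(\xi)=0$
otherwise. For $m>\tau$, the control $u_m$ is $u$ delayed by $m-\tau$, so
$\Lambda f=\Phi_\tau u$ by \eqref{concat}. Such $u$ are dense in
$L^p(0,\tau;U_+)$, as one sees by convolving with nonnegative mollifiers
supported in $(0,\varepsilon)$. Hence
\begin{equation}\label{range}
\overline\calR=\overline{\Lambda P}.
\end{equation}

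Take $\mu=\omega+k$ and $\tau=m\to\infty$ in \eqref{exp}. This gives
$\Lambda(\xi^ku)=F(\omega+k)u$ for $u\in U$, and by the binomial formula
\[
\Lambda\big(\xi^k(1-\xi)^nu\big)=F_n(\omega+k)u .
\]
Thus $F_n(\omega+k)U_+\subset\Lambda P$. On the other hand, Bernstein's theorem
(Lemma~A) yields, for $f\in P$,
\[
\Lambda f=\lim_{N\to\infty}\sum_{k=0}^N\binom Nk F_{N-k}(\omega+k)\,f(k/N).
\]
So these sets generate the closed convex cone $\overline{\Lambda P}$, which is
\eqref{cone}. Taking polars gives the test \eqref{test1}. \qed

\begin{remark}
The resolvent description in \cite[Proposition 4.4(iv)]{EK} can be read off for
\eqref{sys} as well. Indeed, \eqref{exp} gives
$F(\mu)u=\Lambda(\xi^{\mu-\omega}u)$ for all real $\mu>\omega$. Hence, for
$u\in U_+$,
\[
(-1)^nF^{(n)}(\mu)u=\Lambda\big(\xi^{\mu-\omega}|\log\xi|^nu\big)
\in\overline\calR .
\]
These vectors generate $\overline\calR$, by \eqref{cone} with $\omega+1$ in
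place of $\omega$, because $F_n(\mu)$ is the average of
$(-1)^nF^{(n)}(\mu+t_1+\dots+t_n)$ over $[0,1]^n$. Finally, the analogue of
\eqref{dir} for $G-\Gamma$ gives $(-1)^nF^{(n)}(\mu)=n!\,R(\mu,\calA)^nF(\mu)$.
\end{remark}

\subsection{Proof of Theorem \ref{T2}}
Whenever \eqref{cone} holds, taking polars shows that $\overline\calR=X_+$ is
equivalent to \eqref{test2}. So for large $\omega$ the equivalence is already
proved. What remains concerns only the range of $\omega$.

We use two textbook facts. The generator of a positive semigroup on a Banach
lattice has $R(\mu,A)\ge0$ for $\mu>s(A)$ \cite[C-III, Theorem 1.1]{Na}. The
spectral radius of a positive operator on a nonzero Banach lattice belongs to
its spectrum \cite[Proposition V.4.1]{Sch}. The first fact, \eqref{dir} and the
positivity of $D_\lambda$ for large $\lambda$ show that $D_\mu$ is positive and
decreasing on $(s(A),\infty)$. Applying $\Gamma|_{D(A)}\ge0$ to \eqref{dir}
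shows that $\Gamma D_\mu$ decreases too, and its strong limit is $0$. Thus
\begin{equation}\label{mono}
0\le D_\lambda\le D_\mu,\qquad0\le\Gamma D_\lambda\le\Gamma D_\mu,
\qquad s(A)<\mu\le\lambda .
\end{equation}

\emph{Existence of $\omega$.} Take $\omega$ as in Theorem~\ref{T1}, and put
$H=\Gamma D_\omega$. Let $w\in\partial X_+$ and $v=(I-H)^{-1}w$. Consider
\eqref{sys} with $U=\partial X$ and $K=I$. For this system, \eqref{cone} gives
$D_\omega v\in\overline\calR\subset X_+$. Applying \eqref{loop} to its classical
solution $e^{\omega t}D_\omega v$, we get
\[
e^{\omega\cdot}v=(I-\F_1)^{-1}\big(\Psi_1D_\omega v+e^{\omega\cdot}w\big)\ge0 .
\]
Hence $(I-H)^{-1}\ge0$. From $(I-H)^{-1}=I+\dots+H^j+H^{j+1}(I-H)^{-1}$ we obtain
$0\le H^j\le(I-H)^{-1}$ for all $j$, so $r(H)\le1$. Since $1\in\rho(H)$, the
second fact gives $r(H)<1$.

\emph{Every such $\omega$ works.} Let $\omega>s(A)$ and $r(\Gamma D_\omega)<1$.
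By \eqref{dir}, $\Gamma D_\mu$ is norm continuous in $\mu$. The spectral radius
is upper semicontinuous, so $r(\Gamma D_\alpha)<1$ for some
$\alpha\in(s(A),\omega)$. For $\mu\ge\alpha$, \eqref{mono} and the Neumann series
show that $F(\mu)$ exists and $0\le F(\mu)\le F(\alpha)$. Let $u\in U_+$. By
\eqref{exp} and positivity, $\calT(m)F(\alpha)u\le e^{\alpha m}F(\alpha)u$.
Therefore, for $\mu\ge\omega$,
\[
0\le e^{-\mu m}\calT(m)F(\mu)u\le e^{(\alpha-\mu)m}F(\alpha)u\longrightarrow0
\qquad(m\to\infty).
\]
So \eqref{exp} and the binomial formula again give
\[
F_n(\omega+k)u=\lim_{m\to\infty}\Lambda_m\big(\xi^k(1-\xi)^nu\big)
\in\overline\calR,\qquad k,n\in\N .
\]
By Theorem~\ref{T1}, applied to $\omega+k_0$ for a large integer $k_0$, the
vectors with $k\ge k_0$ already generate $\overline\calR$. This proves
\eqref{cone}. \qed

\subsection{Proof of Theorem \ref{T3}}
We take for $\theta$ the infimum of two functionals that are never both strictly
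positive at a vector $D_\mu v$. The last step is a maximum principle in the
spirit of Kato's inequality for positive semigroups \cite{Ar}.

\emph{Step 1: construction.} Applying \eqref{maps} to
$e^{\lambda(t-1)}D_\lambda v$ gives, for large $\lambda>0$,
\[
\|D_\lambda\|\le e^{-\lambda}\|T(1)\|\,\|D_\lambda\|
+\|\Phi_1^A\|(p\lambda)^{-1/p}.
\]
So $\|D_\lambda\|\to0$. As $D_\omega$ is bounded below, we can fix
$\lambda>\omega$ such that
\[
D_\omega-D_\lambda=(\lambda-\omega)R(\lambda,A)D_\omega
\]
is bounded below, and hence has closed range. This range omits $R(\lambda,A)x$
for every nonzero $x\in D(A)$, because $D(A)\cap D_\omega\partial X=\{0\}$.
Choose $0\ne\chi\in X'$ vanishing on it, and put
\[
Q:=R(\omega,A)',\qquad\varphi:=R(\lambda,A)'\chi,\qquad\psi:=Q\varphi .
\]
Then $\varphi$ vanishes on $D_\omega\partial X$. Resolvents have dense range, so
$\psi\ne0$. Replacing $\chi$ by $-\chi$ if necessary, we may assume
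$\psi_+\ne0$. Define $\theta:=\varphi\wedge\psi$.

\emph{Step 2: the inequalities.} Let $x=D_\mu v$ with $\mu\ge\omega$ and
$v\ge0$. By \eqref{dir}, $D_\omega v=x+(\mu-\omega)R(\omega,A)x$, so
\[
\langle x,\varphi\rangle+(\mu-\omega)\langle x,\psi\rangle=0 .
\]
Since $x\ge0$ by \eqref{mono}, it follows that
$\langle x,\theta\rangle\le\min\{\langle x,\varphi\rangle,\langle x,\psi\rangle\}\le0$.

\emph{Step 3: $\theta\notin X_+^\circ$.} Suppose that $\theta\le0$, that is,
$\varphi_+\wedge\psi_+=0$. For $t>0$ let
$J_t:=t^{-1}R(\omega+t^{-1},A)'\ge0$. The resolvent equation reads
\[
(I-J_t)Q=Q(I-J_t)=tJ_t .
\]
As $t\downarrow0$, we have $J_t\eta\to\eta$ weak$^*$ for every $\eta\in X'$.
Moreover $\delta_t:=|J_t\varphi-\varphi|\to0$ in norm, because
$\varphi\in D(A')$, $\varphi-J_t\varphi=tJ_t(\omega-A')\varphi$, and $\|J_t\|$
stays bounded. From $\psi=J_t\psi+tJ_t\varphi$ we get
\[
\psi_+\le(J_t\psi_++t\delta_t)+(\psi_-+t\varphi_+).
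\]
Both brackets are positive and the second is disjoint from $\psi_+$, so it can be
dropped. Thus $(I-J_t)\psi_+\le t\delta_t$. Applying $Q\ge0$ and dividing by $t$
gives $0\le J_t\psi_+\le Q\delta_t$. Letting $t\downarrow0$ yields $\psi_+=0$, a
contradiction.

Finally, $(\Gamma D_\mu)^nKU_+\subset\partial X_+$ by \eqref{mono}. Hence
$\theta$ belongs to every polar on the left of \eqref{old}, for every
$\mu\ge\omega$, but not to $X_+^\circ$. \qed

\section{Application}\label{S5}

\subsection{Flows on networks}
For $\gamma\in\R$, consider transport on a single loop:
\[
\partial_tz=-\partial_xz\quad\text{on }(0,1),\qquad z(t,0)=\gamma z(t,1)+u(t).
\]
Take $p=2$, $X=L^2(0,1)$, $\partial X=U=\R$, $U_+=[0,\infty)$ and $K=1$. On
$H^1(0,1)$ let $A_mf=-f'$, $Gf=f(0)$ and $\Gamma f=\gamma f(1)$. Then $T$ is the
nilpotent right shift, $D_\mu1=e^{-\mu x}$ and $\Gamma D_\mu=\gamma e^{-\mu}$.
With all functions extended by zero,
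\[
(\Phi^A_\tau v)(x)=v(\tau-x),\quad(\Psi_\tau f)(t)=\gamma f(1-t),\quad
(\F_\tau v)(t)=\gamma v(t-1).
\]
Each $\F_\tau$ is nilpotent, with norm at most $|\gamma|$. So (H1)--(H3) hold,
and (H3$'$) holds for $0\le\gamma<1$.

\begin{example}\label{E1}
Let $0\le\gamma<1$. Since $(\Phi_1u)(x)=u(1-x)$, we have $\calR=X_+$. Given any
$\omega\in\R$, put $\theta(x)=e^{\omega x}(2x-1)$, which is not in $X_+^\circ$.
For $\mu\ge\omega$,
\[
\langle D_\mu1,\theta\rangle=\int_0^1e^{-(\mu-\omega)x}(2x-1)\,dx\le0,
\]
because the exponential is nonincreasing. So the system is controllable while
\eqref{old} fails in both readings. This refutes \cite[Theorem 2.2]{ElG}
independently of Section~\ref{S4}.
\end{example}

\begin{example}\label{E2}
Let $\gamma=-1$. Then $(\Phi_2u)(x)=u(2-x)-u(1-x)$. Any $f\in X$ is reached by
choosing $u(2-x)=f_+(x)$ and $u(1-x)=f_-(x)$, so $\calR=X$. However,
$F(\mu)1=e^{-\mu x}/(1+e^{-\mu})\ge0$, so the constant $-1$ lies in
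$(F(\mu)U_+)^\circ$ for every real $\mu$. This refutes
\cite[Theorem 2.1]{ElG}, according to which controllability forces these polars,
or at least their intersection over a half-line, to be $\{0\}$. In particular,
the indices $n\ge1$ cannot be omitted from \eqref{test1}.
\end{example}

\begin{example}\label{E3}
Now take two edges: $X=L^2(0,2)\times L^2(0,1)$, $\partial X=\R^2$, $U=\R$, and
$A_mf=-f'$ on $H^1(0,2)\times H^1(0,1)$. Let
\[
Gf=(f_1(0),f_2(0)),\qquad\Gamma f=(0,f_1(1)),\qquad Ku=(u,0).
\]
As above, (H1), (H2) and (H3$'$) hold, now with $\F_\tau^2=0$. Every reachable
state satisfies $f_2(x)=f_1(1+x)$, so $\overline\calR\ne X_+$. The Neumann series
of $F(\mu)1$ has two nonzero terms, $(e^{-\mu x},0)$ and $(0,e^{-\mu(x+1)})$.
Their $n$th differences are
\[
\big(e^{-\mu x}(1-e^{-x})^n,\,0\big)\quad\text{and}\quad
\big(0,\,e^{-\mu(x+1)}(1-e^{-x-1})^n\big).
\]
By Lemma~A with $\xi=e^{-x}$ and $\xi=e^{-x-1}$, these vectors generate $X_+$ as
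$\mu\in\omega+\N$ and $n\in\N$ vary. Testing the terms separately would therefore
declare this system controllable.
\end{example}

\subsection{Heat conduction networks}
The first component of the heat system on a path in \cite[Section 5.2]{ElG} is
not influenced by the others. With $b,c,q>0$, it solves
\[
\partial_tz=c\,\partial_x^2z-qz\quad\text{on }(0,1),\qquad
\partial_xz(t,0)=0,\quad\partial_xz(t,1)=bu(t).
\]
This is \eqref{sys} on $L^2(0,1)$ with $D(A_m)=\{f\in H^2(0,1):f'(0)=0\}$,
$Gf=f'(1)$, $\Gamma=0$ and $K=b$. Hypotheses (H1)--(H3) hold with $p=2$, by the
usual energy estimate. Put $\varphi(x)=\cos\pi x$ and $a=q+c\pi^2$. For $\mu>0$,
two integrations by parts give $\langle F(\mu)1,\varphi\rangle=-bc/(\mu+a)$.
Hence
\[
\langle F_n(\mu)1,\varphi\rangle=-bc\int_0^1\xi^{\mu+a-1}(1-\xi)^n\,d\xi<0 .
\]
By \eqref{cone}, $\langle z,\varphi\rangle\le0$ for all $z\in\overline\calR$. The
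indicator function of $(0,\frac12)$ therefore cannot be approached. So the path
system is not approximately positive controllable, contrary to
\cite[Lemma 5.6]{ElG}.

\section{Conclusions}
Neither of the two criteria of \cite{ElG} is valid as printed. Under the original
hypotheses, both become necessary and sufficient when the test vectors are
replaced by the finite differences of the full transfer function $F$. Both
corrected tests are polar forms of the single formula \eqref{cone}, which is the
image of Bernstein's approximation theorem under the control map.

\section*{Appendix}
For completeness we include the classical proof of Bernstein's theorem
\cite{Ber}, which applies unchanged to vector-valued functions.

\begin{lemmaA}
Let $U$ be a Banach space and $f\in C([0,1];U)$. Then, uniformly for
$\xi\in[0,1]$,
\[
\sum_{k=0}^N\binom Nk\xi^k(1-\xi)^{N-k}f(k/N)\longrightarrow f(\xi)
\qquad(N\to\infty).
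\]
\end{lemmaA}

\begin{proof}
Let $\varepsilon>0$. By uniform continuity and boundedness, there is $M$ such
that $\|f(\eta)-f(\xi)\|\le\varepsilon+M(\eta-\xi)^2$ for all
$\xi,\eta\in[0,1]$. The weights $w_k=\binom Nk\xi^k(1-\xi)^{N-k}$ are
nonnegative, with $\sum_kw_k=1$ and $\sum_kw_k(k/N-\xi)^2=\xi(1-\xi)/N$. So the
error is at most $\varepsilon+M/(4N)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ar} W. Arendt, Kato's inequality: a characterisation of generators of
positive semigroups, \emph{Proc. Roy. Irish Acad. Sect. A} 84 (1984), 155--174.

\bibitem{Ber} S. Bernstein, D\'emonstration du th\'eor\`eme de Weierstrass
fond\'ee sur le calcul des probabilit\'es, \emph{Comm. Soc. Math. Kharkov} (2) 13
(1912), 1--2.

\bibitem{BBEM} S. Boulite, H. Bouslous, M. El Azzouzi and L. Maniar, Approximate
positive controllability of positive boundary control systems, \emph{Positivity}
18 (2014), 375--393.

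\bibitem{ElG} Y. El Gantouh, Boundary approximate controllability under
positivity constraints of linear systems, arXiv preprint, October 2022.

\bibitem{EK} K.-J. Engel and M. Kramar Fijav\v z, Exact and positive
controllability of boundary control systems, \emph{Netw. Heterog. Media} 12
(2017), 319--337. Numbering as in arXiv:1610.00954.

\bibitem{EKKNS} K.-J. Engel, M. Kramar Fijav\v z, B. Kl\"oss, R. Nagel and
E. Sikolya, Maximal controllability for boundary control problems,
\emph{Appl. Math. Optim.} 62 (2010), 205--227.

\bibitem{Gr} G. Greiner, Perturbing the boundary conditions of a generator,
\emph{Houston J. Math.} 13 (1987), 213--229.

\bibitem{HMR} S. Hadd, R. Manzo and A. Rhandi, Unbounded perturbations of the
generator domain, \emph{Discrete Contin. Dyn. Syst.} 35 (2015), 703--723.

\bibitem{Hau} F. Hausdorff, Summationsmethoden und Momentfolgen. I,
\emph{Math. Z.} 9 (1921), 74--109.

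\bibitem{Na} R. Nagel (ed.), \emph{One-parameter Semigroups of Positive
Operators}, Lecture Notes in Math. 1184, Springer, 1986.

\bibitem{Sch} H. H. Schaefer, \emph{Banach Lattices and Positive Operators},
Springer, 1974.

\bibitem{Sta} O. Staffans, \emph{Well-Posed Linear Systems}, Cambridge University
Press, 2005.

\bibitem{We} G. Weiss, Regular linear systems with feedback, \emph{Math. Control
Signals Systems} 7 (1994), 23--57.

\end{thebibliography}
\end{document}
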